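# Kaplan–Meier Weights Attain the Le Cam–Birgé Bound: Optimal Integration of RCT and RWD under Arbitrary Follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan–Meier weights have been used to combine a randomized controlled trial (RCT) with confounded real-world data (RWD). The supporting theory is asymptotic and needs follow-up to outlast every lifetime, and its efficiency theorem excludes censoring. We prove that, for every sample size $n$ and every censoring law, the Kaplan–Meier measure falls in a convex set of distributions with probability at most the $n$th power of the largest observed-data Hellinger affinity between that set and the truth. This is the Le Cam–Birgé bound for a test tailored to the set and to a known censoring law. Hence the Kaplan–Meier estimator is locally minimax in finite samples, up to small explicit constants, for all bounded means and all quantiles, at every distribution. We then determine the minimax rate for a high-dimensional heterogeneous treatment effect (HTE) under sparse hidden confounding, for every pair of censoring laws in the two sources. A polynomial-time estimator attains it without knowing the sparsities or the censoring laws.

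## 1 Introduction

An RCT is seldom large enough to show which patients benefit from a treatment. Registries and other RWD are larger, but their treatment comparisons may be confounded. One way to use both is to describe the bias of the RWD by a confounding function and let the trial identify it (Kallus et al., 2018; Yang et al., 2020; Wu and Yang, 2022). For uncensored high-dimensional regression, the value of a sample with sparse bias is known from transfer learning (Bastani, 2021; Li et al., 2022).

Ye et al. (2025) carried this programme to survival outcomes, and Jacobs et al. (2026) gave a Bayesian alternative. Ye et al. fit a sparse HTE and a sparse confounding function by an R-learner (Nie and Wager, 2021) with the Kaplan–Meier weights of Stute (1996). Their theory needs $p=o(\sqrt n)$ covariates, large nonzero coefficients, a common censoring law, and follow-up beyond the longest lifetime. Their efficiency theorem assumes no censoring, although about 60% of the patients in their trial are censored. Two questions remain. Do these weights waste information when follow-up is poor? And how much can confounded RWD contribute under censoring?

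The Kaplan–Meier estimator is asymptotically efficient in regular problems (Wellner, 1982), and its large deviations were studied by Dinwoodie (1993). In finite samples, Bitouzé et al. (1999) bound the error of the survival curve after multiplication by the censoring survival function. Goldberg (2019) and Cui and Papanicolaou (2026) give Bernstein-type inequalities when the probability of remaining at risk is bounded below. None of these results compares the estimator with the best possible procedure at a given sample size.

The standard for such a comparison is the Hellinger affinity. Le Cam (1986) and Birgé (1984) construct tests against convex sets whose errors are at most the $n$th power of the affinity. Donoho and Liu (1991) and Juditsky and Nemirovski (2009) derive nearly minimax estimators from such tests. These procedures are built anew for each functional, confidence level and observation mechanism. Without censoring, the empirical measure serves all convex sets at once (Csiszár, 1984). To our knowledge, no counterpart is available for the dependent, unbounded ratios that make up the Kaplan–Meier weights.

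This paper answers both questions. First, the unmodified Kaplan–Meier measure satisfies the Le Cam–Birgé bound with constant one, with no condition on follow-up or ties. Second, it is therefore essentially as accurate as any procedure that uses the same records and knows the censoring law. This covers irregular and unidentified estimands. Third, we use the bound to find the minimax rate of integrative HTE estimation for arbitrary follow-up, which shows exactly when RWD improve on the trial.

Section 2 defines the estimators, Section 3 states the results, Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2 Methods

Let $\xi_1,\dots,\xi_n$ be independent with law $P$ on a measurable space $\Xi$. Each $\xi$ determines a failure time $\tilde T\in[0,\infty)$ and may also contain covariates, a treatment or a cause of death. The censoring times $C_i\in[0,\infty]$ are jointly independent of the $\xi_i$ and satisfy one of the following.

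**(A0)** (i) The $C_i$ are i.i.d. with law $G$. (ii) The $C_i$ are arbitrary, probabilities are conditional on them, and $G$ is their empirical law.

The *record* of subject $i$ consists of $T_i=\min(\tilde T_i,C_i)$, $\delta_i=1(\tilde T_i\le C_i)$ and, if $\delta_i=1$, the value $\xi_i$. Write $\bar G(t)=G[t,\infty]$ and $Pf=\int f\,dP$. Order the records by $T_i$, with failures first among ties. Stute's weights are
$$
w_i=\delta_{(i)}W_i,\qquad W_1=\frac1n,\qquad W_{i+1}=W_i\Big(\frac{n-i+1}{n-i}\Big)^{1-\delta_{(i)}}.
$$
Thus a censored subject passes its mass equally to those still at risk (Efron, 1967). The Kaplan–Meier measure is
$$
\hat Pf=\sum_{i=1}^n w_if(\xi_{(i)})+(1-\delta_{(n)})W_n\,\nu f,\tag{1}
$$
where $\nu$ is a law on $\{\tilde T>T_{(n)}\}$. Our results hold for every choice of $\nu$, including data-dependent ones.

We turn to the integrative problem. Source $s=1$ is the RCT and source $s=0$ is the RWD, with sizes $n_s$ and $n=n_0+n_1$. In source $s$, $\xi=(X,A,\tilde T)$ has law $P_s$. The covariates $X\in\mathbb R^p$ and the treatment $A\in\{0,1\}$ are observed for everyone.

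The outcome is $Y=h(\tilde T)$, where $h:[0,\infty)\to[-1,0]$ is nondecreasing, $h(0)=-1$, and $h(L)=0$ at a horizon $L$. Up to location and scale, this covers restricted lifetime, log lifetime restricted to an interval, and survival to $L$. Put $e_s(X)=E_s(A\mid X)$, $\mu_s(X)=E_s(Y\mid X)$ and
$$
B_s=E_s\{(A-e_s)^2XX^{\rm T}\},\qquad \theta_s=B_s^{-1}E_s\{(A-e_s)XY\}.
$$
Then $X^{\rm T}\theta_s$ is the best linear approximation, with weight $e_s(1-e_s)$, to the treated-minus-control difference in conditional means. The HTE coefficient is $\alpha=\theta_1$ and the confounding coefficient is $\beta=\theta_0-\theta_1$. Under linearity and transportability these are the parameters of Ye et al. (2025). We assume only the following.

**(M0)** $\alpha$ and $\beta$ have at most $d_1$ and $d_2$ nonzero entries, where $1\le d_1,d_2\le p$.

Let $\hat e_s,\hat\mu_s$ be working nuisance functions and $U=\{A-\hat e_s(X)\}X$. For a sample of size $m$ from one source, compute the weights within that sample. For an integer $k\ge1$, set
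$$
\ell_k(\theta)=\frac1{2m}\sum_{i=1}^m\Big[m\,w_i\,h(T_{(i)})\,1(i\le m-k)-\hat\mu_s(X_{(i)})-U_{(i)}^{\rm T}\theta\Big]^2.\tag{2}
$$
Let $(k,\lambda)$ range over the grid of pairs $(2^a,2^{-b})$ with integers $0\le a,b\le\log_2n$. Split the RCT in half and proceed as follows.

1. On the RWD, minimize $\ell_k(\theta)+\lambda\|\theta\|_1$ for each grid pair. These solutions and the zero vector are the *offsets*.
2. On the first half of the RCT, minimize $\ell_k(\theta)+\lambda\|\theta-\hat\gamma\|_1$ for each offset $\hat\gamma$ and each grid pair. This gives a list of $J$ candidates.
3. Let $\hat\alpha$ be the candidate minimizing $\ell_{k^*}$ on the second half, where $k^*=\lceil\log(Jp)\rceil+7$.

**Remark 2.1.** Weighting only the response is due to Koul et al. (1981). The offset Lasso is due to Bastani (2021), and the held-out safeguard follows Li et al. (2022). Poor follow-up is handled by two features of (2): the weighted response vanishes at the horizon, and the weights stop when $k$ subjects remain at risk.

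## 3 Theoretical properties

For laws $Q,P$ on $\Xi$, define
$$
\rho_t(Q,P)=\int_{\tilde T\le t}\sqrt{dQ\,dP}+\sqrt{Q(\tilde T>t)P(\tilde T>t)},\qquad \rho_G=\int\rho_t\,G(dt).
$$
Then $\rho_G(Q,P)$ is the Hellinger affinity between the laws of one record under $Q$ and under $P$ when $C\sim G$.

Consider sets $\{Q:Q\mathbf f\in\mathcal K\}$, where $\mathbf f$ is a bounded measurable map into a Euclidean space of any dimension, and $\mathcal K$ is convex with some $Q_0\mathbf f$ in its interior. A *convex hypothesis* is such a set, a countable increasing union of such sets, or the empty set. We put $\sup\emptyset=0$ and read probabilities as outer probabilities where needed.

**Theorem 3.1 (Le Cam–Birgé bound).** *Under (A0)(i) or (A0)(ii), for every $n$, $P$, $G$ and every convex hypothesis $\mathcal H$,*
$$
\Pr(\hat P\in\mathcal H)\le\sup_{Q\in\mathcal H}\rho_G(Q,P)^n.\tag{3}
$$

**Remark 3.1.** Neither the exponent nor the leading constant can be improved. Let $\Xi=\{1,2\}$ be the possible lifetimes, let $P$ be concentrated at 1 and $\nu$ at 2, and take $\mathcal H=\{Q:Q\{2\}>a\}$. Under (A0)(i), with $g=G[0,1)$, the left side of (3) is $g^n$. The right side is $\{g+(1-g)\sqrt{1-a}\}^n$, which tends to $g^n$ as $a\uparrow1$.

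Case (ii) covers the pooling of samples with the same $P$ and different follow-up. The bound is then at most $\sup_{\mathcal H}\exp\{-n_1(1-\rho_{G_1})-n_0(1-\rho_{G_0})\}$, with $G_s$ the empirical censoring laws, so the two exponents add.

Call a real functional $\psi$ *quasi-linear* if $\{\psi>a\}$ and $\{\psi<a\}$ are convex hypotheses for all $a$. Every mean $Qf$ of a bounded function is quasi-linear, as is a ratio of such means with positive denominator. So is the $u$-quantile of any real variable $V$, for $0<u<1$: the two sets are $\{Q(V\le a)<u\}$ and $\bigcup_j\{Q(V\le a-1/j)\ge u\}$.

**Theorem 3.2 (Optimality at every distribution).** *Assume (A0)(i). Fix $P$, $G$, a quasi-linear $\psi$, and $\varepsilon,\eta>0$. Consider procedures based on $m$ records, which may be randomized and may depend on $P$ and $G$. Suppose that either*

*(a) for each $Q$ there is an estimator of $\psi$ whose error is at most $\varepsilon/2$ with probability at least $1-\eta$, under both $P$ and $Q$; or*

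*(b) some interval covers $\psi(Q)$ with probability at least $1-\eta$ under every $Q$, and has length at most $\varepsilon$ with probability at least $1-\eta$ under $P$.*

*Then the Kaplan–Meier measure from $n$ records satisfies*
$$
\Pr\nolimits_P\{|\psi(\hat P)-\psi(P)|>\varepsilon\}\le2(6\eta)^{n/(2m)}.
$$

**Remark 3.2.** Condition (a) is the hardest-alternative benchmark of Cai and Low (2015). With twice the sample, the Kaplan–Meier estimator has at most twice the benchmark error, except with probability $12\eta$. One untuned estimator does this for all $P,G,\psi,\eta$. Inverse weighting by the true $\bar G$, normalized to a probability measure, does not. It estimates $P(\tilde T\le t)$ poorly when nobody is censored by $t$ and nearly all survivors are censored just after.

The comparison is with procedures that use the records, so it ignores the covariates of censored subjects. Within a cell defined by source, arm and subgroup, with no further covariates, the records are the whole data. Applied cell by cell, the theorem gives optimality up to constants for subgroup treatment effects and subgroup confounding biases, with a different censoring law in each cell.

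For the integrative estimator we use the following conditions, where $K\ge4$ is fixed.

**(B0)** The two samples are independent and each is i.i.d. In source $s$, $C$ has law $G_s$ and is independent of $\xi$.

**(B1)** $E_s\exp\{(v^{\rm T}X)^2/K\}\le2$ for all unit vectors $v$, and the eigenvalues of $B_s$ are at least $1/K$.

**(B2)** The functions $\hat e_s\in[0,1]$ and $\hat\mu_s\in[-1,0]$ are fixed, for example by fitting them on separate data, and $\hat e_1=e_1$.

Put $r_s=\|\hat e_s-e_s\|_\infty(\|\hat e_s-e_s\|_\infty+\|\hat\mu_s-\mu_s\|_\infty)$, so that $r_1=0$. Nothing is assumed about $G_0$ or $G_1$. They enter through
$$
\omega_s(q)=\sup_{t\ge0}\,|h(t)|\Big\{\frac{q}{q+n_s\bar G_s(t)}\Big\}^{1/2}.\tag{4}
$$
Let $q(d)=d\log(ep/d)$, $q_1=q(d_1)$, $q_2=q(d_2)$ and $q_*=\min(q_1,q_2)$. Define
$$
R(r)=\omega_1(q_*)+\min\{\omega_1(q_1),\ \omega_0(q_1)+r\}.
$$

**Theorem 3.3 (Rate of convergence).** *Assume (M0), (B0)–(B2) and $\log n\le p$. There are $c_1,c_2>0$, depending only on $K$, such that if $R(r_0)\le c_1$, then*
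$$
\Pr\{\|\hat\alpha-\alpha\|_2\le c_2R(r_0)\}\ge1-\frac1{10p}.
$$

**Theorem 3.4 (Minimax lower bound).** *There is a universal $c_3>0$ such that, for all $h,p,d_1,d_2,n_0,n_1,G_0,G_1$ and every estimator $\tilde\alpha$,*
$$
\sup\Pr\{\|\tilde\alpha-\alpha\|_2\ge c_3R(0)\}\ge1/4.
$$
*The supremum is over $(P_0,P_1)$ satisfying (M0), (B0), (B1) and $e_0=e_1=1/2$. The estimator may use $G_0$, $G_1$ and the covariates of all subjects. For RCT-only estimators the bound holds with $\omega_1(q_1)$ in place of $R(0)$.*

**Remark 3.3 (Efficiency gain).** The minimax rate is $R(0)$ when $e_0$ is known, and more generally when $r_0=O\{\omega_0(q_1)\}$. If $R(0)$ is not small, the zero estimator attains it. The trial alone has rate $\omega_1(q_1)$. Hence the RWD improve the order of the error **if and only if**
$$
\omega_0(q_1)=o\{\omega_1(q_1)\}\quad\text{and}\quad\omega_1(q_2)=o\{\omega_1(q_1)\}.
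$$
Since $R(r_0)\le2\omega_1(q_1)$, the rate of $\hat\alpha$ is never worse than the optimal RCT-only rate, even with dense confounding and wrong nuisance functions. No minimum signal strength is needed, and $d_1$ may exceed $n_1$.

**Remark 3.4 (Why the weights are not pooled).** Ye et al. (2025) compute one set of weights from both sources. Under censoring, this can make integration strictly worse than the trial alone. Take their setting with $X=1$, nonzero $\alpha$ and $\beta$, known nuisance functions and a continuous $G$. Their oracle estimator of $\alpha$ then sets the weighted sum of the trial scores $\phi$ to zero. For $Pf=0$, the asymptotic variance of Stute (1996) can be written as
$$
P\{f^2/\bar G(\tilde T)\}-\int\frac{\{Pf1(\tilde T\ge t)\}^2}{P(\tilde T\ge t)}\,d\{1/\bar G(t)\}.
$$
Apply this to the pooled law, with $f=\phi$ on the trial and $f=0$ on the RWD. The asymptotic variance, scaled by $n_1$, is
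$$
B_1^{-2}\Big[P_1\{\phi^2/\bar G(\tilde T)\}-\int\frac{\{P_1\phi1(\tilde T\ge t)\}^2}{P_1(\tilde T\ge t)+(n_0/n_1)P_0(\tilde T\ge t)}\,d\{1/\bar G(t)\}\Big].
$$
This increases with $n_0$, strictly unless the numerator vanishes almost everywhere that RWD subjects can be censored. It is an instance of the known advantage of estimated over true weights (Robins and Rotnitzky, 1992).

## 4 Examples

Take the restricted lifetime, $h(t)=\min(t,L)/L-1$. For $q\le n_s$, maximizing in (4) gives the following orders.

| Follow-up in source $s$ | $\omega_s(q)$ |
|---|---|
| $\bar G_s(t)\asymp(1-t/L)^{\kappa_s}$ on $[0,L)$, with $0\le\kappa_s\le2$ | $(q/n_s)^{1/2}$ |
| The same, with $\kappa_s>2$ | $(q/n_s)^{1/\kappa_s}$ |
| Follow-up ends for everyone at $L'<L$ | $(q/n_s)^{1/2}+1-L'/L$ |

Three consequences follow when $r_0$ is negligible.

(i) If $\kappa_0,\kappa_1\le2$, the rate is $\sqrt{q_*/n_1}+\sqrt{q_1/n}$, as without censoring. Uniform accrual with the horizon at the end of the study has $\kappa_s=1$, although its inverse censoring weights are unbounded. Tian et al. (2020) found a related phenomenon for a single restricted mean.

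(ii) A confounded registry smaller than the trial can improve the rate polynomially. Let $\kappa_1=4$, $\kappa_0\le2$, $p=n_1$, $d_1=n_1^{1/2}$, $d_2=1$ and $n_0=n_1^{0.9}$. Up to logarithms, the rate improves from $n_1^{-1/8}$ to $n_1^{-1/5}$.

(iii) RWD cannot repair a trial that ends before the horizon. The error remains at least of order $1-L'/L$, even with unlimited uncensored RWD and one confounded coefficient.

## 5 Conclusion

Kaplan–Meier weights lose at most a constant factor of the information in the records, at every sample size and under every censoring law. For integrative HTE estimation, the size and follow-up of each source affect the minimax rate only through the function (4).

Several limitations remain. Censoring must be independent of the covariates within each source or cell. The results do not give efficient asymptotic constants. The lower bound concerns sparse best linear approximations, and we do not claim it for the subclass of exactly linear effects. We also have not shown that the term $r_0$ is necessary when the RWD propensity score is hard to estimate.

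## Appendix A: technical details for Section 3

### Proof of Theorem 3.1

For a bounded measurable $f$, let $\hat f$ be the supremum of (1) over $\nu$, and put
$$
\varrho_G(a)=\sup\{\rho_G(Q,P):Qf>a\}.
$$
The affinity is concave in $Q$ and equals one at $P$. So on $(-\infty,\sup f)$ the function $\varrho_G$ is nonincreasing, concave and therefore continuous. It is also positive there, as one sees by mixing a feasible $Q$ with a little of $P$.

**Lemma A.1.** *Let $G$ be the empirical law of $t_1\le\dots\le t_N$. Draw the censoring times of $n\le N$ subjects from this list without replacement. Then $\Pr(\hat f>a)\le\varrho_G(a)^n$ for all $a$.*

*Proof.* We use induction on $N$, simultaneously for all $\Xi,P,f,n$. Put $\Xi'=\{\tilde T>t_1\}$, $\pi=P(\Xi')$ and $P'=P(\cdot\mid\Xi')$. Below, $Q'$ denotes a law on $\Xi'$. If $\pi=0$, omit Step 1 and all terms involving $Q'$.

*Step 1: the first censoring time.* Let $\hat f'_k$ be the statistic for $k\ge1$ subjects from $P'$, with censoring times drawn from the full list. We claim that, for all $b$,
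$$
\Pr(\hat f'_k>b)\le r(b)^k,\qquad r(b)=\sup\{\rho_G(Q',P'):Q'f>b\}.\tag{5}
$$
If no $Q'$ is feasible, both sides vanish. Otherwise note that $\rho_{t_1}(Q',P')=1$, so (5) is trivial for $N=1$. For $N\ge2$ we have $r(b)=u+(1-u)/N$, where $u$ is the same supremum for the list $t_2,\dots,t_N$.

The first entry of the list is drawn with probability $k/N$. Its owner is then censored before any failure, and for $k\ge2$ deleting that subject leaves the statistic unchanged. The other censoring times are a sample from the shorter list. By the induction hypothesis on $\Xi'$, with the trivial bound $u^0=1$ when nobody is left,
$$
\Pr(\hat f'_k>b)\le\frac kNu^{k-1}+\Big(1-\frac kN\Big)u^k=u^k+ku^{k-1}\frac{1-u}N\le\Big(u+\frac{1-u}N\Big)^k.
$$
This proves (5).

*Step 2: the earlier failures.* Shift $f$ so that $a=0$. We may assume $\sup f>0$. Since $\log\varrho_G$ is concave and nonincreasing, there is $\lambda\ge0$ with $\varrho_G(b)\le\varrho_G(0)e^{-\lambda b}$ for $b<\sup f$. Letting $b\uparrow Qf$ gives
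$$
\rho_G(Q,P)e^{\lambda Qf}\le\varrho_G(0)\quad\text{for every }Q.\tag{6}
$$

Subjects with $\tilde T\le t_1$ are uncensored and have weight $1/n$. Condition on which subjects these are and on their $\xi_i$, but not on their censoring times. Let $\Sigma$ be the sum of their $f(\xi_i)$, and let $k$ be the number of other subjects. The others form a sample as in Step 1, and $n\hat f=\Sigma+k\hat f'_k$.

Put $z=\sup_{Q'}\rho_G(Q',P')e^{\lambda Q'f}$, so that $r(b)\le ze^{-\lambda b}$. By (5) with $b=-\Sigma/k$, the conditional probability of $\{\hat f>0\}$ is at most $z^ke^{\lambda\Sigma}$. This bound also holds for $k=0$. It is a product over subjects, so
$$
\Pr(\hat f>0)\le\Big(\int_{\tilde T\le t_1}e^{\lambda f}dP+\pi z\Big)^n.\tag{7}
$$

*Step 3: return to the affinity.* Fix $Q'$ and write $r=\rho_G(Q',P')$ and $y=Q'f$. Define
$$
M=\int_{\tilde T\le t_1}e^{\lambda f}dP+\pi re^{\lambda y},\qquad q=\frac{\pi re^{\lambda y}}M,\qquad dQ=\frac{e^{\lambda f}1(\tilde T\le t_1)}M\,dP+q\,dQ'.
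$$
Then $Q$ is a probability law. Put $I_1=\int_{\tilde T\le t_1}\sqrt{dQ\,dP}$ and $I_2=\sqrt{q\pi}$, so that $I_1+I_2=\rho_{t_1}(Q,P)\le1$. For $t\ge t_1$ we have $\rho_t(Q,P)=I_1+I_2\rho_t(Q',P')$. Hence $\rho_G(Q,P)=I_1+I_2r$. The Cauchy–Schwarz and Jensen inequalities give
$$
\begin{aligned}
\rho_G(Q,P)&\ge(I_1+I_2)(I_1+I_2r)\ge(I_1+I_2\sqrt r)^2\\
&=M\Big(\int_{\tilde T\le t_1}e^{-\lambda f/2}dQ+qe^{-\lambda y/2}\Big)^2\ge Me^{-\lambda Qf}.
\end{aligned}
$$
By (6), $M\le\varrho_G(0)$. The supremum of $M$ over $Q'$ is the bracket in (7). ∎

Under (A0)(ii), apply the lemma with $N=n$. Permuting the censoring times among i.i.d. subjects does not change the law of $\hat f$.

Under (A0)(i), let the list be an i.i.d. sample of size $N$ from $G$, with empirical law $G_N$. The $n$ times drawn from it are i.i.d. with law $G$, so $\Pr(\hat f>a)\le E\varrho_{G_N}(a)^n$. Each map $t\mapsto\rho_t(Q,P)$ is nonincreasing with values in $[0,1]$. Therefore $|\varrho_{G_N}(a)-\varrho_G(a)|$ is at most the Kolmogorov distance between $G_N$ and $G$, which tends to zero. In both cases,
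$$
\Pr(\hat f>a)\le\varrho_G(a)^n.\tag{8}
$$

Now let $\mathcal H=\{Q:Q\mathbf f\in\mathcal K\}$ and $r=\sup_{\mathcal H}\rho_G$. We may assume $r<1$. The set $\mathcal D=\{Q\mathbf f:\rho_G(Q,P)>r\}$ is nonempty, convex and disjoint from $\mathcal K$. Choose $v\ne0$ and $a$ with $v^{\rm T}x\le a$ on $\mathcal D$ and $v^{\rm T}x\ge a$ on $\mathcal K$, and put $f=v^{\rm T}\mathbf f$. Then $\varrho_G(a)\le r$. The interior point gives $a<Q_0f\le\sup f$, so $\varrho_G$ is continuous at $a$.

If $\hat P\in\mathcal H$, then $\hat f>b$ for every $b<a$. Applying (8) and letting $b\uparrow a$ proves (3). Increasing unions follow by continuity of probability. ∎

### Proof of Theorem 3.2

Let $|\psi(Q)-\psi(P)|>\varepsilon$. In case (a), let $E$ be the event that the estimator is within $\varepsilon/2$ of $\psi(Q)$. In case (b), let $E$ be the event that the interval contains $\psi(Q)$. In both cases $\Pr_P(E)\le2\eta$ and $\Pr_Q(E^c)\le\eta$. The affinity of $m$ records is $\rho_G(Q,P)^m$, with or without independent randomization. Cauchy–Schwarz on $E$ and on $E^c$ gives
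$$
\rho_G(Q,P)^m\le\sqrt{2\eta}+\sqrt\eta\le\sqrt{6\eta}.
$$
Apply Theorem 3.1 to $\{\psi>\psi(P)+\varepsilon\}$ and $\{\psi<\psi(P)-\varepsilon\}$. ∎

### Proof of Theorem 3.3

In this proof, $\lesssim$ hides constants depending only on $K$. The function $\omega_s$ is nondecreasing, and
$$
\omega_s(aq)\le\sqrt a\,\omega_s(q)\quad(a\ge1),\qquad\omega_s(q)^2\ge q/(q+n_s).\tag{9}
$$
The next two lemmas concern a sample of size $m$ and an integer $1\le k\le m$. They are conditional on the censoring times, and $N(t)=\#\{i:C_i\ge t\}$.

**Lemma A.2.** *For bounded $g$, with probability at least $1-2e^{-k}$,*
$$
|\hat Pg-Pg|\le4\Big\{kP\frac{g^2}{k+N(\tilde T)}\Big\}^{1/2}+4k\sup\frac{|g|}{k+N(\tilde T)}.
$$

*Proof.* Suppose $\rho_G(Q,P)^m>e^{-k}$, and write $D=\sqrt{dQ}-\sqrt{dP}$. Then $\frac12\int N(\tilde T)D^2\le m(1-\rho_G)<k$. Since $\int D^2\le2$, we get $\int\{k+N(\tilde T)\}D^2\le4k$. The identity $dQ-dP=2D\sqrt{dP}+D^2$ and Cauchy–Schwarz show that $|Qg-Pg|$ is at most the stated bound. Apply Theorem 3.1, under (A0)(ii), to the two open half-spaces on which that bound fails. ∎

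**Lemma A.3.** *With probability at least $1-e^{-k}$, the following holds for all $i\le m-k+1$. If $t=T_{(j)}$ for a failure $j\ge i$, or if $t>T_{(m)}$, then $W_i\{k+N(t)\}\le7$.*

*Proof.* Sweep through time and pass all $m$ censoring times one by one, including those of subjects who have already failed. Among ties, take failures first. Let $N$ be the number of censoring times not yet passed, $y$ the number at risk, and $W=W_{m-y+1}$. Stop when $y=k$. Define
$$
\Phi=(NW)^k\varphi(y),\qquad\varphi(y)=\prod_{l=1}^k\frac{1+l/k}{1+l/y}.
$$
For $y\ge k$, the function $\varphi$ is increasing and lies in $[1,2^k]$. Also $\varphi(y-1)/\varphi(y)=(1-1/y)^k(1+k/y)$. Initially $\Phi\le2^k$, and a failure does not increase $\Phi$.

Just before a censoring time is passed, the history of $(N,y,W)$ is symmetric in the lifetimes of the owners of the $N$ remaining times. Given this history, the owner of the next one is therefore at risk with probability $y/N$. In that case $W$ is multiplied by $y/(y-1)$ and $y$ falls by one. So the expected factor by which $\Phi$ changes is
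$$
\Big(1-\frac1N\Big)^k\Big\{1-\frac yN+\frac yN\Big(1+\frac ky\Big)\Big\}=\Big(1-\frac1N\Big)^k\Big(1+\frac kN\Big)\le1.
$$
Thus $\Phi$ is a nonnegative supermartingale. By the maximal inequality, $NW\le2e$ throughout with probability at least $1-e^{-k}$. When $y$ first equals $m-i+1$, we have $W=W_i$ and $N\ge N(t)$ for the stated $t$. Finally $kW_i\le yW_i\le1$, and $1+2e<7$. ∎

**Lemma A.4.** *Take a sample from source $s$ of size $m\in[n_s/3,n_s]$, and let $\hat B=m^{-1}\sum U_iU_i^{\rm T}$. Fix $\theta$, unit vectors $v,v'$ and $1\le k\le m$. With probability at least $1-10e^{-k}$,*
$$
|v^{\rm T}\nabla\ell_k(\theta)|\lesssim\omega_s(k)+r_s+\|\theta-\theta_s\|_2,\qquad|v^{\rm T}(\hat B-E\hat B)v'|\lesssim\sqrt{k/m}.
$$

*Proof.* Put $\tilde\omega=\sup_t|h(t)|[k/\{k+N(t)\}]^{1/2}$. By the quantile transform, $N(t)\ge\#\{i:V_i<\bar G_s(t)\}$ for independent uniform variables $V_i$. Chernoff's bound gives $\Pr[\#\{V_i<u\}\le mu/2]\le e^{-mu/8}$. Apply it at the points $u=2^j\cdot8k/m\le1$, $j\ge0$. With probability at least $1-2e^{-k}$, we then have $k+N(t)\ge\{k+m\bar G_s(t)\}/9$ for all $t$. On this event $\tilde\omega\lesssim\omega_s(k)$.

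Now condition on the censoring times and write $P=P_s$. Let $f=v^{\rm T}UY$, and let $g$ be $f$ clipped at $\pm b$, where $b=\tilde\omega\{k+N(\tilde T)\}/k$. Since $|f|\le|v^{\rm T}X|\,|h(\tilde T)|$,
$$
\frac{kg^2}{k+N(\tilde T)}\le\tilde\omega^2(v^{\rm T}X)^2,\qquad|f-g|\le f^2/b\le\tilde\omega(v^{\rm T}X)^2.
$$
Hence $P|f-g|\lesssim\tilde\omega$, and Lemma A.2 gives $|\hat Pg-Pg|\lesssim\tilde\omega$.

The terms of $\hat P$ after index $m-k$ have total mass $kW_{m-k+1}$. On the event of Lemma A.3, their contribution to $\hat P|g|$ is at most $7\tilde\omega$. On the same event,
$$
\sum_{i\le m-k}w_i|f-g|(\xi_{(i)})\le\frac{7K\tilde\omega}k\sum_{i=1}^ma_i(\xi_i)\zeta(\xi_i),
$$
where $a_i=k1(\tilde T\le C_i)/\{k+N(\tilde T)\}$ and $\zeta=(v^{\rm T}X)^2/K$. As functions on $\Xi$, $0\le a_i\le1$ and $\sum_ia_i\le k$. Independence, convexity and (B1) give
$$
E\exp\Big\{\sum_ia_i(\xi_i)\zeta(\xi_i)\Big\}\le\exp\Big[\sum_iP\{a_i(e^\zeta-1)\}\Big]\le e^k.
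$$
So the sum is at most $2k$ with probability at least $1-e^{-k}$. Altogether, with probability at least $1-6e^{-k}$,
$$
\Big|\sum_{i\le m-k}w_if(\xi_{(i)})-Pf\Big|\lesssim\omega_s(k).\tag{10}
$$

The quantity $-v^{\rm T}\nabla\ell_k(\theta)$ is the sum in (10) minus the sample mean of $v^{\rm T}U(\hat\mu_s+U^{\rm T}\theta)$. By Bernstein's inequality for sub-exponential variables, this mean differs from its expectation by $\lesssim(1+\|\theta\|_2)\sqrt{k/m}$, except with probability $2e^{-k}$. The same inequality gives the claim on $\hat B$. Here $\|\theta_s\|_2\lesssim1$ by (B1), and $\sqrt{k/m}\lesssim\omega_s(k)$ by (9).

Finally, $E\hat B=B_s+E\{(e_s-\hat e_s)^2XX^{\rm T}\}$, and
$$
\begin{aligned}
E\{U(Y-\hat\mu_s-U^{\rm T}\theta)\}={}&E\{X(e_s-\hat e_s)(\mu_s-\hat\mu_s)\}\\
&-E\{(e_s-\hat e_s)^2XX^{\rm T}\}\theta_s-(E\hat B)(\theta-\theta_s).
\end{aligned}
$$
The norm of this vector is $\lesssim r_s+\|\theta-\theta_s\|_2$. ∎

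The next lemma is a standard Lasso argument, in the spirit of Bellec et al. (2018).

**Lemma A.5.** *For a sample as in Lemma A.4, fix $\gamma$ and $\theta^\dagger$ such that $\theta^\dagger-\gamma$ is $d$-sparse. Put $\Delta=\omega_s\{q(d)\}+r_s+\|\theta^\dagger-\theta_s\|_2$. If $\Delta$ is below a small constant depending on $K$, there is a grid pair such that, with probability at least $1-0.01/p$, every minimizer $\hat\theta$ of $\ell_k(\theta)+\lambda\|\theta-\gamma\|_1$ satisfies $\|\hat\theta-\theta_s\|_2\lesssim\Delta$.*

*Proof.* Write $q=q(d)\ge\log(ep)$, and take the power of two $k\in[15q,30q)$. By (9), $\sqrt{k/m}\lesssim\Delta$, so $k\le m$. Take a $1/4$-net of the unit sphere on each support of size $d$. These nets have at most $\binom pd9^d\le e^{4q}$ points in total. Apply Lemma A.4 at $\theta^\dagger$ to all pairs of points. Except with probability $10e^{-7q}\le0.01/p$, its bounds then hold for all $d$-sparse unit vectors, with doubled constants.

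Choose a power of two $\lambda\asymp\Delta/\sqrt d$ for which the first bound is at most $\lambda\sqrt d/2$. Since $\Delta$ is small and $\Delta\ge\sqrt{d/(2n)}$, it can be taken in the grid.

Let $u=\hat\theta-\theta^\dagger$. Sorting its coordinates by size splits $u$ into $d$-sparse blocks whose Euclidean norms sum to at most $\|u\|_2+\|u\|_1/\sqrt d$. Optimality of $\hat\theta$ gives
$$
\tfrac12u^{\rm T}\hat Bu\le\tfrac\lambda2(\sqrt d\|u\|_2+\|u\|_1)+\lambda(2\sqrt d\|u\|_2-\|u\|_1)=\tfrac\lambda2(5\sqrt d\|u\|_2-\|u\|_1).
$$
Thus $\|u\|_1\le5\sqrt d\|u\|_2$. The same blocks give $|u^{\rm T}(\hat B-E\hat B)u|\lesssim\sqrt{k/m}\,\|u\|_2^2$. As $E\hat B\succeq B_s$, we obtain $u^{\rm T}\hat Bu\ge\|u\|_2^2/(2K)$. Hence $\|u\|_2\le10K\lambda\sqrt d\lesssim\Delta$. ∎

Write $R=R(r_0)$. We first show that some candidate has error $\lesssim R$, except with probability $0.02/p$.

Suppose $d_2\ge d_1$ or $\omega_1(q_1)\le\omega_0(q_1)+r_0$. Then $\omega_1(q_1)\le R$, and Lemma A.5 applies to the trial with $\gamma=0$ and $\theta^\dagger=\alpha$.

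Otherwise $R=\omega_1(q_2)+\omega_0(q_1)+r_0$, and $\theta_0$ is $\min(2d_1,p)$-sparse. Lemma A.5 for the RWD, with $\gamma=0$ and $\theta^\dagger=\theta_0$, gives an offset with $\|\hat\gamma-\theta_0\|_2\lesssim R$. Condition on the RWD, and apply the lemma to the trial with $\gamma=\hat\gamma$, $\theta^\dagger=\hat\gamma-\beta$ and $d=d_2$. Since $\theta^\dagger-\alpha=\hat\gamma-\theta_0$, the resulting candidate has error $\lesssim R$.

It remains to analyse the selection. Condition on the candidates and write them as $\alpha+u_j$. Since $\log n\le p$, we have $k^*\lesssim\log(ep)\le q_*$. So $\omega_1(k^*)\lesssim R$, and $k^*/n_1$ is small. On the second half of the trial,
$$
\ell_{k^*}(\alpha+u_j)-\ell_{k^*}(\alpha)=\tfrac12u_j^{\rm T}\hat Bu_j+u_j^{\rm T}\nabla\ell_{k^*}(\alpha).
$$
Apply Lemma A.4 in the $J$ directions $u_j$. Except with probability $10Je^{-k^*}\le0.01/p$, for every $j$ the first term is $\asymp\|u_j\|_2^2$ and the second is $\lesssim R\|u_j\|_2$ in absolute value. The minimizer therefore satisfies $\|\hat\alpha-\alpha\|_2\lesssim\min_j\|u_j\|_2+R$. ∎

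### Proof of Theorem 3.4

Fix $d\le p$ and put $q=q(d)$. By the Varshamov–Gilbert bounds (Massart, 2007, Lemmas 4.7 and 4.10), there are $M\ge2$ unit vectors $v$ that are $d$-sparse and at mutual distance at least $1/2$, with $\log M$ at least a universal multiple of $q$.

In source $s$, choose $t_s<L$ at which the expression in (4) is at least $\omega_s(q)/2$. Let $X\sim N(0,I_p)$ and let $A$ be an independent fair coin. Fix $0<\epsilon\le1/4$. For $0\le\Delta_s\le\epsilon\,\omega_s(q)$, put $\eta_s=\Delta_s/|h(t_s)|$, so that
$$
\eta_s^2\le\frac{4\epsilon^2q}{q+n_s\bar G_s(t_s)}\le\frac14.
$$
Let $\tilde T\in\{t_s,L\}$ with
$$
\Pr(\tilde T=L\mid X,A)=\tfrac12+\eta_s(A-\tfrac12)\operatorname{sign}(v^{\rm T}X).
$$
Then $B_s=I_p/4$, condition (B1) holds, and $\theta_s=\sqrt{2/\pi}\,\Delta_sv$.

Compare this law with the null law $\eta_s=0$. A subject with $C<t_s$ is censored under both and contributes no Kullback–Leibler divergence. Any other subject contributes at most $\eta_s^2$, the chi-square divergence of the Bernoulli outcomes. The divergence of source $s$ is therefore at most $n_s\bar G_s(t_s)\eta_s^2\le4\epsilon^2q$.

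We use two families.

1. Take $d=\min(d_1,d_2)$, $\Delta_1=\epsilon\,\omega_1(q_*)$ and $\Delta_0=0$, with the RWD supported on $\{t_1,L\}$. Then $\beta=-\alpha$.
2. Take $d=d_1$ and $\Delta_0=\Delta_1=\epsilon\min\{\omega_0(q_1),\omega_1(q_1)\}$. Then $\beta=0$.

Both satisfy (M0), and both arise from causal models with the same HTE in the two sources. The second needs no confounding. For the first, let the unobserved potential lifetime $\tilde T(a)$, $a\ne A$, of an RWD subject equal $L$ with probability $\frac12+\eta_1(2a-1)\operatorname{sign}(v^{\rm T}X)$.

Choose the universal constant $\epsilon$ so that $8\epsilon^2q\le(\log M)/100$. Fano's inequality (Tsybakov, 2009, Theorem 2.5) states that, if $M\ge2$ alternatives each have divergence at most $(\log M)/100$ from a null, then every estimator errs by at least half the minimal separation with probability at least $1/4$ under one of these laws. In each family the values of $\alpha$, including the null value, are separated by at least $\Delta_1/\sqrt{2\pi}$. In one of the two families $\Delta_1\ge\epsilon R(0)/2$, which proves the bound. For RCT-only estimators take $n_0=0$, so that $\omega_0\equiv1$ and $R(0)\ge\omega_1(q_1)$. ∎
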